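# Decoupling Additive Gaussian Processes on Random Designs: Log-Determinants with Polylogarithmic Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel matrix of an additive Gaussian process (GP) is a sum over feature windows. Matrix-vector products split along this sum, but the log-determinant and the predictive variances do not. We prove that they nearly split once each window treats the others as heteroscedastic noise, with variances given by the expectation propagation fixed point. We assume a fixed number of windows, a bounded signal-to-noise ratio, and $n$ independent points whose density with respect to a product measure is bounded above and below. For arbitrary positive semidefinite sub-kernels, the root mean square error of the unnormalized log-determinant is then polylogarithmic in $n$. The error of the predictive variance is $n^{-1/2}$ up to logarithms. Both rates are sharp for this approximation up to logarithms. For Gaussian and Matérn kernels, the log-determinant bound holds uniformly over polynomial ranges of the hyperparameters and extends to the gradient and Hessian. The approximation needs no probe vectors. It takes nearly linear time for Gaussian windows of fixed dimension and for univariate half-integer Matérn windows.

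**Key words.** Gaussian process, additive kernel, log-determinant, expectation propagation, error analysis

**MSC codes.** 65C60, 65F40, 60B20, 62G08

## 1. Introduction

An *additive Gaussian process* models a function of many features as a sum $f_1(x^1)+\dots+f_P(x^P)$ of independent GPs, where $x^s$ collects the features in the $s$th *window*. For points $x_1,\dots,x_n$ and noise variance $\sigma_\varepsilon^2$, the observations $Y$ have covariance $\sigma_\varepsilon^2\hat K$ with

$$\hat K=I+K_1+\dots+K_P,\qquad (K_s)_{ij}=\kappa_s(x_i^s,x_j^s).$$

Here the signal-to-noise ratio $\sigma_f^2/\sigma_\varepsilon^2$ is absorbed into the sub-kernels $\kappa_s$. The hyperparameters are trained by minimizing

$$Z=\tfrac12\left(\sigma_\varepsilon^{-2}Y^\top\hat K^{-1}Y+\log\det\hat K+n\log(2\pi\sigma_\varepsilon^2)\right).\tag{1.1}$$

The first term requires one linear solve, whereas the second depends on the whole spectrum.

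Wagner, Xu, Nestler, Xi and Stoll [16] use the low dimension of the windows to multiply by each $K_s$ quickly. They estimate the log-determinant by preconditioned stochastic Lanczos quadrature [14, 17]. Without a preconditioner, $n_z$ probe vectors can leave an error of order $\sqrt{n/n_z}$. Preconditioning reduces this error when a good approximation of $\hat K$ is available [17], and [16] supports its additive preconditioner by experiments. For univariate Matérn windows, [19, 20] develop sparse representations and iterative solvers. Fast direct methods such as [1] rely on low-dimensional geometry, which each $K_s$ has but their sum lacks.

In this paper, we show that on random designs the sum never has to be factorized. Give observation $i$ an effective noise variance $d_{s,i}$ in window $s$, and require

$$d_{s,i}=1+\sum_{t\ne s}v_{t,i},\qquad v_{t,i}=\frac1{[(K_t+\operatorname{diag}d_t)^{-1}]_{ii}}-d_{t,i}.\tag{1.2}$$

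Thus each window regards the leave-one-out variances $v_{t,i}$ of the other windows as extra noise. The log-determinant is approximated by

$$F=\sum_{s=1}^P\log\det(K_s+\operatorname{diag}d_s)-(P-1)\sum_{i=1}^n\log\frac{\sum_sd_{s,i}-1}{P-1}.\tag{1.3}$$

The posterior variance $c(y,y)$ at a new point $y$ is approximated by the sum of the single-window variances $V(y^s)$.

Suppose that the points are independent, with a density between $\Lambda^{-1}$ and $\Lambda$ with respect to a product measure, and that $\kappa_s(z,z)\le\rho$. Put $L=(2+\rho)\log(n+2)$. Our main result, Theorem 4.9, states that

$$\mathbb E\big(\log\det\hat K-F\big)^2\le CL^c,\qquad \mathbb E\Big(c(y,y)-\sum_sV(y^s)\Big)^2\le\frac{CL^c}{n}.$$

The exponent is absolute, and $C$ depends only on $P$ and $\Lambda$. No smoothness, rank or length-scale condition is imposed, and the windows may be dependent. The log-determinant itself can be of order $n$. Unpreconditioned stochastic estimation can need $n$ probe vectors, up to logarithms, to reach the same accuracy.

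The approximation is an instance of known constructions, and our contribution is its analysis. Equations (1.2)–(1.3) are the expectation propagation, or expectation consistent, equations and free energy [11, 12] for a posterior that is factorized over windows. For Gaussian belief propagation, determinant error bounds are known under walk-summability and girth conditions [10].

Equation (1.2) is also the subordination equation [3] for matrices that are free over the diagonal. Au, Cébron, Dahlqvist, Gabriel and Male [2] proved that independent permutation invariant matrices have this property asymptotically, under a bound on their norms or graph moments. Imbert [9] obtained convergence rates for the diagonal of the resolvent of such sums. These are the closest results known to us. They concern independent summands, whereas the $K_s$ are dependent and can have norm of order $n$. We also need the normalized log-determinant to precision nearly $1/n$, far below the $n^{-1/2}$ error of individual variances. We obtain this precision by comparing the model with a doubled copy of itself. That step draws on the description of Bethe free energies by graph covers [15] and on the interpolation method of [6].

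Section 2 introduces the decoupled model, and Section 3 treats its fast evaluation. Section 4 contains the error analysis. Examples showing sharpness follow in Section 5, and Section 6 concludes.

## 2. Decoupled Additive Gaussian Processes

### 2.1. Additive Kernels on Random Designs

Let $P\ge2$, and let $(\Omega_s,\mu_s)$ be probability spaces. We assume $\kappa_s(z,z')=\langle\phi_s(z),\phi_s(z')\rangle$ for measurable maps $\phi_s$ into separable Hilbert spaces $H_s$, with $\kappa_s(z,z)\le\rho$. The design $X=(x_1,\dots,x_n)$ consists of independent points with density $p$ with respect to $\mu_1\otimes\dots\otimes\mu_P$. The main results use the following condition, which is classical in additive regression [13].

**Assumption 2.1.** The density satisfies $\Lambda^{-1}\le p\le\Lambda$.

The letters $y,y'$ denote full points, and $dy$ is the product measure. The letters $z,z'$ denote points of the disjoint union $\Omega_\sqcup$ of the $\Omega_s$, and $dz$ is the measure $\sum_s\mu_s$. We write $y^{-s}$ for $y$ without window $s$, $X^j$ for $X$ without $x_j$, and $X+y$ for $X$ with $y$ appended.

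In $H=\bigoplus_sH_s$, put $\phi(z)=\phi_s(z)$ for $z\in\Omega_s$, $\phi(y)=\sum_s\phi(y^s)$, and $\phi(y^{-s})=\phi(y)-\phi(y^s)$. For arguments of any of these types, define $f(\cdot)=\langle f,\phi(\cdot)\rangle$ and

$$A_X=I+\sum_j\phi(x_j)\phi(x_j)^*,\qquad c_X(\cdot,\cdot)=\langle\phi(\cdot),A_X^{-1}\phi(\cdot)\rangle,\qquad u_X(z)=c_X(z,z).$$

Then $c_X$ is the exact posterior covariance in units of $\sigma_\varepsilon^2$. We write $\|f\|_A^2=\langle f,A_Xf\rangle$. Adding a point gives

$$c_{X+y}=c_X-\frac{c_X(\cdot,y)c_X(y,\cdot)}{1+c_X(y,y)},\qquad \log\frac{\det\hat K_{X+y}}{\det\hat K_X}=\log(1+c_X(y,y)).\tag{2.1}$$

Set $D=1+P\rho$. The notation $a\lesssim b$ means $a\le CL^cb$, with an absolute exponent and $C=C(P,\Lambda)$. Operations and inequalities between vectors are entrywise.

### 2.2. Single Windows with Heteroscedastic Noise

Fix a window $s$ and noise variances $d\in[1,D]^n$. Define

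$$B=I+\sum_l\frac{\phi(x_l^s)\phi(x_l^s)^*}{d_l},\qquad b(z,z')=\langle\phi(z),B^{-1}\phi(z')\rangle,\qquad V(z)=b(z,z).$$

Let $R=(K_s+\operatorname{diag}d)^{-1}$, and let $w(z)=R\,(\kappa_s(z,x_l^s))_l$ be the prediction weights. The Woodbury and resolvent identities give, with $\psi=B^{-1}\phi(z)$,

$$\psi=\phi(z)-\sum_lw_l\phi(x_l^s),\qquad b(z,x_l^s)=d_lw_l,\qquad V(z)=\|\psi\|^2+\sum_ld_lw_l^2\le\rho,\tag{2.2}$$

$$b(z,z';d)-b(z,z';d')=\sum_l(d_l-d_l')\,w_l(z;d)\,w_l(z';d').\tag{2.3}$$

Now omit point $j$ and keep the other noise variances. Let $b^{\setminus j}$ be the resulting covariance, and let $v_{s,j}$ and $(w_{s,jl})_{l\ne j}$ be the variance and the weights at $x_j^s$. Then

$$R_{jj}=(d_j+v_{s,j})^{-1},\qquad R_{jl}=-R_{jj}w_{s,jl},\qquad w_j(z)=R_{jj}\,b^{\setminus j}(z,x_j^s).\tag{2.4}$$

The variance $V(z)$ is the minimum of $\|\phi(z)-\sum_lw_l\phi(x_l^s)\|^2+\sum_ld_lw_l^2$ over all $w$. Using $w=w(z;d)$ as a trial vector for $d'$ gives

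$$V(z;d')\le V(z;d)+\sum_lw_l^2(d_l'-d_l).\tag{2.5}$$

This remains true if one point $j$ is deleted on the left and $d_j'-d_j$ is read as $D+\rho$. To see this, set the $j$th trial weight to zero and use (2.2).

The variance is also the maximum of $2f(z)-\langle f,Bf\rangle$. The trial function $a\psi$, for any real $a$, gives

$$V(z;d')\ge2aV(z;d)-a^2\Big(V(z;d)+\sum_lw_l^2\eta_l+\beta\Big),\qquad \eta=\eta(d'):=d^2\Big(\frac1{d'}-\frac1d\Big).\tag{2.6}$$

Here $\beta=0$. If the left side includes one further point $z_0$ with noise variance at least one, we take $\beta=b(z,z_0;d)^2$. Note that $\eta(d')\ge d-d'$.

### 2.3. The Decoupled Model

For $d\in[1,D]^{P\times n}$, put $\Theta(d)_{s,i}=1+\sum_{t\ne s}v_{t,i}(d_t)$. Then (1.2) reads $d=\Theta(d)$. At a fixed point, the diagonal entries

$$\gamma_i:=(R_s)_{ii}=\Big(1+\sum_tv_{t,i}\Big)^{-1}=\frac{P-1}{\sum_td_{t,i}-1}$$

do not depend on $s$. Hence the expression (1.3) is stationary in $d$ there. We denote its value by $F(X)$ and study

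$$\Delta(X)=\log\det\hat K-F(X).$$

## 3. Fast Evaluation of the Decoupled Model

By (2.3), the Jacobian of $\Theta$ at a fixed point is the nonnegative matrix $J$ with

$$(J\eta)_{s,i}=\sum_{t\ne s}\sum_{l\ne i}w_{t,il}^2\,\eta_{t,l}.$$

The existence argument below is the usual one for monotone maps; compare [18].

**Lemma 3.1.** *For every design, $\Theta$ has a unique fixed point $d$ in $[1,D]^{P\times n}$. The iteration started at $D\mathbf 1$ has maximum error at most $D^2(1-1/D)^k$ after $k$ sweeps. The nonnegative matrix $N=(I-J)^{-1}$ has norm $\lesssim1$ on $\ell_1$, $\ell_2$ and $\ell_\infty$. For all $d'\in[1,D]^{P\times n}$,*

$$d'-d\le N\big(d'-\Theta(d')\big),\qquad |d'-d|\le D^2N\,|d'-\Theta(d')|.\tag{3.1}$$

*Proof.* The map $\Theta$ is continuous and monotone and preserves the box. The iterates therefore decrease to a fixed point $d$. By (2.2), $Jd\le d-\mathbf 1\le(1-1/D)d$. Thus $N=\sum_kJ^k$ converges, and $\|N\|_\infty\le D^2$.

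Put $m_{s,i}=\gamma_i^2(v_{s,i}+\frac1{2P})$. Since $\gamma_iw_{t,il}=\gamma_lw_{t,li}$ by (2.4),

$$(J^\top m)_{t,l}\le\gamma_l^2\sum_{i\ne l}w_{t,li}^2\big(d_{t,i}-\tfrac12\big)\le\Big(1-\frac1{2D}\Big)m_{t,l}.$$

The ratios of the entries of $m$ are $\lesssim1$, so $\|N\|_1\lesssim1$. The $\ell_2$ bound follows by interpolation.

Summing (2.6) over $t\ne s$ and using $1\ge2a-a^2$ gives $\Theta(d')\ge2ad-a^2(d+J\eta(d'))$. Choose $a=\Theta(d')/d$ in each entry. Together with (2.5), this yields

$$\Theta(d')-d\le J(d'-d),\qquad \eta(\Theta(d'))\le J\eta(d').\tag{3.2}$$

The first inequality gives the convergence rate and the first part of (3.1). The second gives $\eta(d')\le J\eta(d')+D^2|d'-\Theta(d')|$. Since $d-d'\le\eta(d')$, this proves the rest of (3.1), and with it uniqueness. ∎

Existence, uniqueness and invertibility of $I-J$ persist, with a larger $D$, if observation $i$ has noise variance $\tau_i\ge1$. In that case $\tau_i$ replaces the additive constant $1$ in (1.2) and in the numerator of (1.3). The fixed point is increasing in $\tau_i$. By the implicit function theorem, it is smooth in $\tau_i$ and in the $K_s$. By stationarity, first derivatives of $F$ in these parameters can be taken with $d$ held fixed.

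**Theorem 3.2 (Cost).** *Fix $P$ and $a>0$. Suppose that each window carries either a univariate Matérn kernel of fixed half-integer order or a Gaussian kernel in a fixed dimension. For every design and all length-scales, $F$ and the decoupled variances at $n$ test points can be computed deterministically to accuracy $(nL)^{-a}$ in $nL^{O(1)}$ exact arithmetic operations, counting $\exp$ and $\log$ as operations. If all windows are of the first type and $\rho$ is fixed, the cost is $O(n\log n)$.*

*Proof.* The partial derivatives of (1.3) in $d$ lie in $[-1,1]$ on the box. By Lemma 3.1 and (2.3), $O(D\log(nL))$ sweeps suffice. By (2.2) and (2.5), $\Theta(\lambda d)\le\lambda\Theta(d)$ for $\lambda\ge1$. So $\Theta$ is nonexpansive in $\|\log d-\log d'\|_\infty$, and errors in individual sweeps only add up. It remains to compute single-window variances and log-determinants to accuracy $\epsilon=(nL)^{-a'}$ for a large constant $a'$.

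For the Matérn windows, the Kalman filter and smoother do this exactly in $O(n)$ operations after sorting [7].

For a Gaussian window in $\mathbb R^m$, scale the length-scale to one and use the conjugation argument of Combes and Thomas [5]. Multiply entry $(i,j)$ of $K_s+\operatorname{diag}d$ by $e^{\xi\cdot(x_i^s-x_j^s)}$, where $|\xi|=T^{-1/2}$ and $T=CL$. The symmetrized kernel has spectral density $S(\omega)e^{|\xi|^2/2}\cos(\xi\cdot\omega)$, where $S$ is the Gaussian spectral density. This is nonnegative for $|\omega|^2\le T$, and the remainder has absolute mass at most $1/(4n)$. The symmetric part of the conjugated matrix is therefore at least $I/2$, and

$$|R_{ij}|\le2e^{-|x_i^s-x_j^s|/\sqrt T}.$$

The same bound holds for any subset of the points, with or without a test point. By (2.4) and the minimum characterization of $V$, discarding all points beyond distance $r=CL^{3/2}$ changes any conditional variance by at most $\epsilon/(2n)$.

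Tile space by unit cubes. On the $r$-neighborhood of a cube, center the coordinates and truncate the Taylor series of $e^{z\cdot z'}$ at degree $Cr^2$. This gives a kernel of rank $L^{O(m)}$ whose variances are accurate to $\epsilon/(2n)$. Rank-one updates then give the leave-one-out and test variances in the cube, at cost $L^{O(m)}$ per point of the neighborhood. If the points are ordered cube by cube, they also give the variance of each observation given its predecessors. The logarithms of these variances sum to the log-determinant. Each point lies in $O(r^m)$ neighborhoods. ∎

## 4. Error Analysis

A constant can be moved from one window to another without changing the observations. We first treat models without this ambiguity and restore it in Section 4.5. For bounded $n$, all estimates below are trivial.

### 4.1. Coercive Models

**Definition 4.1.** A model is *coercive* if $p\le\Lambda$ and $\int f(y)^2p(y)\,dy\ge\Lambda^{-1}\int f(z)^2\,dz$ for all $f\in H$.

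**Lemma 4.2.** *In any model, with probability at least $1-n^{-20}$, all $f\in H$ satisfy*

$$\Big|\sum_jf(x_j)^2-n\int f^2p\,dy\Big|\le\frac n2\int f^2p\,dy+CL\|f\|^2.\tag{4.1}$$

*In a coercive model, this implies*

$$n\int f(z)^2\,dz+\sum_{t,j}f(x_j^t)^2\lesssim\|f\|_A^2.\tag{4.2}$$

*Proof.* See Appendix A. ∎

We call a design *good* if it satisfies (4.2). Inserting or deleting any point changes $A_X$ by at most a factor $D$. Goodness therefore survives boundedly many such changes, with an adjusted constant. In particular, when we integrate over one or two points, only the remaining design has to be good. Every random quantity averaged below is $\lesssim n^{10}$ on all designs. Bad designs thus contribute $\lesssim n^{-10}$, and we omit them.

On a good design, let $k$ be $c_X$ or a single-window covariance $b$, extended by zero outside its window. Then

$$\|k\|_{L^2\to L^2}\lesssim\frac1n,\qquad \sup_z\int k(z,z')^2\,dz'\lesssim\frac1n,\qquad \sup_z\sum_{t,l}k(z,x_l^t)^2\lesssim1.\tag{4.3}$$

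For $c_X$, apply (4.2) to $A_X^{-1}\int g(z)\phi(z)\,dz$ with $g\in L^2$, and to $A_X^{-1}\phi(z)$. For $b$, use $B^{-1}$ instead, together with $\|f\|_A^2\le D\langle f,Bf\rangle$ on $H_s$. In particular,

$$\int w_l(z)^2\,dz\lesssim\frac1n,\qquad \int\chi_X(y)^2\,dy\lesssim\frac1n,\qquad \chi_X(y):=\sum_{s\ne t}|c_X(y^s,y^t)|.\tag{4.4}$$

Throughout Sections 4.2–4.4, the model is coercive.

### 4.2. The Influence of a Single Point

We use two rules that assign noise variances $d(X)$ to a design. The *fixed-point rule* is that of Lemma 3.1. The *exact rule*, used only in the analysis, is

$$d_{s,j}(X)=1+\sum_{t\ne s}u_{X^j}(x_j^t).$$

Under either rule, $b_X$, $V_X$, $w$ and $v$ are computed with $d(X)$. Put $U_X=V_X$ for the fixed-point rule and $U_X=u_X$ for the exact rule.

**Lemma 4.3.** *For a good design and either rule, the following hold.*

1. *There are functions $e_l\ge0$ on $\Omega_\sqcup$ with $\sup_z\sum_le_l(z)\lesssim1$ and $\int e_l\,dz\lesssim1/n$ such that, for all $y$,*
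$$0\le d_{s,l}(X)-d_{s,l}(X+y)\le\sum_te_l(y^t).$$
2. *The differences $u_X(z)-u_{X+y}(z)$ and $V_X(z)-V_{X+y}(z)$ are nonnegative. Their integrals over $z$ for each $y$, and over $y$ for each $z$, are $\lesssim1/n$.*
3. *For each $z$, we have $\sum_j(U_{X^j}(z)-U_X(z))\lesssim1$.*

*Proof.* See Appendix B. ∎

A point changes the noise variances of other points, and these affect its own leave-one-out variance. The next lemma bounds this feedback. For $l\ne j$, let $\delta^j_{s,l}=d_{s,l}(X^j)-d_{s,l}(X)\ge0$, and put

$$g_{s,j}=\sum_{l\ne j}\delta^j_{s,l}\,w_{s,jl}^2.$$

**Lemma 4.4.** *For either rule, $0\le V_{X^j}(x_j^s)-v_{s,j}\le g_{s,j}\le D\rho$ and $\mathbb Eg_{s,j}\lesssim1/n$.*

*Proof.* See Appendix C. ∎

We can now expand the exact covariance around a single-window covariance.

**Lemma 4.5.** *Use the exact rule. For $z\in\Omega_s$ and $z'\in\Omega_\sqcup$, define*

$$T_X(y;z,z')=\gamma_X(y)\,b_X(z,y^s)\,c_X(y^{-s},z'),\qquad \gamma_X(y)=\Big(1+V_X(y^s)+\sum_{t\ne s}u_X(y^t)\Big)^{-1}.$$

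*There are $h_z\in H$ with $\mathbb E\int\|h_z\|_A^2\,dz\lesssim1/n$ such that*

$$c_X(z,z')=b_X(z,z')-\sum_jT_{X^j}(x_j;z,z')+h_z(z'),$$

*where $b_X(z,z')=0$ for $z'\notin\Omega_s$.*

*Proof.* See Appendix D. ∎

### 4.3. Variance Error for Coercive Models

**Theorem 4.6.** *In a coercive model, the fixed-point rule satisfies $\mathbb E\int(u_X(z)-V_X(z))^2\,dz\lesssim1/n$.*

*Proof.* We first prove the bound for the exact rule. Fix $s$ and take $z'=z\in\Omega_s$ in Lemma 4.5. Since $h_z(z)^2\le\rho\|h_z\|_A^2$, only the sum of the terms $T_j=T_{X^j}(x_j;z,z)$ needs attention. Let $\mathbb E_j$ denote integration over $x_j$, and let $T_j^l$ be $T_j$ computed with $x_l$ deleted. We claim that

$$\mathbb E\Big(\sum_jT_j\Big)^2\le2n\,\mathbb ET_1^2+2n^2\,\mathbb E(\mathbb E_1T_1)^2+2n^2\,\mathbb E(T_1-T_1^l)^2,\qquad l\ne1,\tag{4.5}$$

where the first term contains the square of $T_1$. Indeed, let a bar denote subtraction of the mean over the point in the lower index. Since $\bar T_j^l$ does not depend on $x_l$,

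$$\mathbb E\,\bar T_j\bar T_l=\mathbb E(\bar T_j-\bar T_j^l)(\bar T_l-\bar T_l^j)\le\mathbb E(T_j-T_j^l)^2\qquad(j\ne l).$$

This proves (4.5). We now integrate its three terms over $z$, using $p\le\Lambda$ and (4.3).

In the first term, $b(z,y^s)$ and $c(y^{-s},z)$ depend on different coordinates of $y$. Hence $\int T^2\,dy\lesssim n^{-2}$.

In the second term, $\mathbb E_1T_1=\sum_{t\ne s}(bM_tc)(z,z)$. The kernel $M_t(y^s,y^t)\in[0,\Lambda]$ is obtained by integrating $\gamma p$ over the other coordinates. By Cauchy–Schwarz,

$$\int(bM_tc)(z,z)^2\,dz\lesssim n^{-1}\|bM_t\|_{\rm HS}^2\le n^{-1}\|b\|^2\|M_t\|_{\rm HS}^2\lesssim n^{-3}.$$

For the third term, let primes indicate the insertion of a point $y'$, and write

$$T'-T=(\gamma'-\gamma)bc+\gamma'(b'-b)c+\gamma'b'(c'-c).$$

Each summand has squared integral $\lesssim n^{-3}$ over $(z,y,y')$:

- For the first, Lemma 4.3(2) gives $\int(\gamma'-\gamma)^2\,dy'\lesssim1/n$, and $\int b^2c^2\,dy\lesssim n^{-2}$.
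- For the second, $b-b'$ is a positive semidefinite kernel, because $B'\succeq B$. Hence $\iint(b-b')^2\le(\int(V-V'))^2\lesssim n^{-2}$. Integrating $c^2$ over $y^{-s}$ gives another factor $1/n$.
- For the third, $|c'-c|\le|c(y^{-s},y')\,c(y',z)|$ by (2.1). Integration over $y^s$, $y^{-s}$ and $y'$ gives a factor $1/n$ each.

This proves the bound for the exact rule.

Let $d^{\rm ex}$ be the noise variances of that rule. By Lemma 4.4,

$$|d^{\rm ex}-\Theta(d^{\rm ex})|_{s,j}\le\sum_{t\ne s}\big(|u_{X^j}(x_j^t)-V_{X^j}(x_j^t)|+g_{t,j}\big).$$

The right side has second moment $\lesssim1/n$. By (3.1), the fixed point $d$ therefore satisfies $\mathbb E\|d^{\rm ex}-d\|_2^2\lesssim1$. Finally, (2.2), (2.3) and (4.4) give, on good designs,

$$\int\big(V(z;d)-V(z;d')\big)^2\,dz\lesssim\frac{\|d-d'\|_2^2}{n}.\tag{4.6}$$

Taking $d'=d^{\rm ex}$ completes the proof. ∎

### 4.4. Log-Determinant Error for Coercive Models

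Summing the variance errors over all points would only give $|\Delta|\lesssim\sqrt n$ in mean. To improve on this, we use that the covariances between windows, which can be of size $n^{-1/2}$, cancel in expectation.

**Lemma 4.7.** *Let $\Gamma_X(y)=(1+\sum_ru_X(y^r))^{-1}$. For every deterministic function $q$ with $|q|\lesssim1$ and all $s\ne t$,*

$$\Big|\mathbb E\int q(y)\,\Gamma_X(y)\,c_X(y^s,y^t)\,dy\Big|\lesssim\frac1n.$$

*Proof.* See Appendix E. ∎

**Theorem 4.8.** *In a coercive model, $\mathbb E\Delta^2\lesssim1$.*

*Proof.* We use the fixed-point rule.

*Step 1: increments.* Give a new point $y$ noise variance $\tau\ge1$. Let $F_\tau$ be the resulting value of (1.3), and let $v(\tau)$ be the sum of the $P$ leave-one-out variances at $y$. Stationarity gives $\partial_\tau F_\tau=1/(\tau+v(\tau))$.

As $\tau\to\infty$, the noise variances on $X$ increase to a fixed point for $X$, which must be $d(X)$. Hence $v(\tau)$ increases to $\sum_sV_X(y^s)$. Taking Schur complements in (1.3) shows that $F_\tau-\log\tau\to F(X)$. Thus

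$$F(X+y)-F(X)=\int_1^\infty\Big(\frac1\tau-\frac1{\tau+v(\tau)}\Big)d\tau,$$

which lies between $\log(1+v(1))$ and $\log(1+v(\infty))$. Let $g(y)=\sum_sg_{s,n+1}$, computed in $X+y$. By (2.1) and Lemma 4.4,

$$\Delta(X+y)-\Delta(X)=\log(1+c_X(y,y))-\log\Big(1+\sum_sV_X(y^s)\Big)+O(g(y)).\tag{4.7}$$

For $y$ drawn from $p$, this has second moment $\lesssim1/n$ by Theorem 4.6, (4.4) and Lemma 4.4. The Efron–Stein inequality gives

$$\operatorname{Var}\Delta\le\sum_j\mathbb E(\Delta(X)-\Delta(X^j))^2\lesssim1.$$

Let $m_n$ be the mean of $\Delta$ for $n$ points. Then $m_0=0$, and

$$|m_{n+1}-m_n|\lesssim(n+1)^{-1/2},\qquad |m_n|\lesssim\sqrt n.\tag{4.8}$$

*Step 2: doubling the model.* Attach a label $\alpha_s\in\{1,2\}$ to each window of each point. Use the spaces $\Omega_s\times\{1,2\}$, with uniform reference measure on the labels, and the kernels $\kappa_s(z,z')\mathbf 1_{\alpha=\alpha'}$. For $\theta\in[0,1]$, consider the density

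$$p_\theta(y,\alpha)=p(y)\Big(\theta+(1-\theta)\,2^{P-1}\mathbf 1_{\alpha_1=\dots=\alpha_P}\Big).$$

Each label is uniform under $p_\theta$. Applying Definition 4.1 for fixed $\alpha$ and averaging shows that these models are coercive with constant $2^{P-1}\Lambda$. For $\theta=1$, the constant is again $\Lambda$.

Let $G(\theta)$ be the mean of $\Delta$ for $2n$ points from $p_\theta$. At $\theta=0$, the kernel matrices and the fixed point split into two copies of the original model. Each copy has a $\mathrm{Bin}(2n,\frac12)$ number $n'$ of points. By (4.8),

$$|G(0)-2m_n|\lesssim\mathbb E|\sqrt{n'}-\sqrt n|\le1.$$

*Step 3: interpolation.* We show that $|G(1)-G(0)|\lesssim1$. From now on, $y$ includes its labels. With $q=p_1-p_0$ and $X$ consisting of $2n-1$ points from $p_\theta$,

$$G'(\theta)=2n\,\mathbb E\int q(y)\big(\Delta(X+y)-\Delta(X)\big)\,dy.$$

Insert (4.7) and the expansion

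$$\log(1+c_X(y,y))=\log\Big(1+\sum_su_X(y^s)\Big)+\Gamma_X(y)\sum_{s\ne t}c_X(y^s,y^t)+O(\chi_X(y)^2).$$

The last two terms contribute $\lesssim1$ to $G'$, by Lemma 4.7 and (4.4). Since $|q|\le2^{P-1}p_\theta/\theta$, the term $g(y)$ contributes $\lesssim\min(n,1/\theta)$, whose integral over $\theta$ is $\lesssim1$. It remains to prove, for $W=u$ and $W=V$, that

$$\Big|\mathbb E\int q(y)\log\Big(1+\sum_sW_X(y^s)\Big)dy\Big|\lesssim\frac1n.\tag{4.9}$$

We use $\log(1+a)=\int_0^\infty e^{-\tau}(1-e^{-\tau a})\,d\tau/\tau$ and put $E_s=e^{-\tau W_X(y^s)}$. The law of $X$ is invariant under swapping the two labels everywhere. Therefore $\prod_s\mathbb EE_s$ does not depend on the labels of $y$, and its integral against $q$ vanishes. Moreover,

$$\Big|\mathbb E\prod_sE_s-\prod_s\mathbb EE_s\Big|\le\sum_s\big|\operatorname{Cov}(E_s,E_{>s})\big|,\qquad E_{>s}=\prod_{t>s}E_t.$$

Take an independent copy of $X$. Let $X^{(j)}$ and $X^{[j]}$ be obtained by replacing the $j$th point, respectively the first $j$ points, by their copies. Telescoping, and then exchanging $x_j$ with its copy, gives the covariance identity of [4]:

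$$\operatorname{Cov}(E_s,E_{>s})=\frac12\sum_j\mathbb E\Big[\big(E_s(X)-E_s(X^{(j)})\big)\big(E_{>s}(X^{[j-1]})-E_{>s}(X^{[j]})\big)\Big].$$

The two factors depend on disjoint coordinates of $y$. By Lemma 4.3(2), each has absolute integral $\lesssim\tau/n$. Hence $\int|\operatorname{Cov}(E_s,E_{>s})|\,dy\lesssim\tau^2/n$. Integration over $\tau$ proves (4.9).

*Step 4: iteration.* Let $m^{(k)}$ be the mean of $\Delta$ for $2^kn$ points after $k$ doublings with $\theta=1$. All these models have the same $P$, $\rho$ and $\Lambda$, and our estimates do not depend otherwise on the kernels. Steps 2 and 3 therefore give

$$|m^{(k+1)}-2m^{(k)}|\le C\big((k+1)L\big)^c.$$

By (4.8), $2^{-k}m^{(k)}\to0$. Consequently,

$$|m_n|\le\sum_{k\ge0}2^{-k-1}C\big((k+1)L\big)^c\lesssim1.$$

Together with the variance bound, this proves the theorem. ∎

### 4.5. Total Decoupling Error

**Theorem 4.9 (Decoupling).** *Let the sub-kernels be as in Section 2.1, with $\kappa_s(z,z)\le\rho$, and let Assumption 2.1 hold. Let $y$ be an independent point with density $p$. Then the solution of (1.2) satisfies*

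$$\mathbb E\big(\log\det\hat K-F\big)^2\le CL^c,\qquad \mathbb E\Big(c_X(y,y)-\sum_sV_X(y^s)\Big)^2\le\frac{CL^c}{n},$$

*where $L=(2+\rho)\log(n+2)$, the exponent is absolute, and $C$ depends only on $P$ and $\Lambda$.*

*Proof.* Project each $\phi_s$ onto $\tilde H_s=\{f\in H_s:\int f\,d\mu_s=0\}$, which has codimension at most one. We mark the projected model by tildes. Centered functions of different windows are orthogonal under the product measure. Since $p\ge\Lambda^{-1}$, the projected model is coercive. Theorems 4.6 and 4.8 and (4.4) give both bounds for it.

We have $K_s=\tilde K_s+a_sa_s^\top$ with $\|a_s\|^2\le n\rho$. Restore one window at a time along $\tilde K_s+\tau a_sa_s^\top$, $0\le\tau\le1$. The derivatives of $\log\det\hat K$ and $F$ are $a_s^\top\hat K^{-1}a_s$ and $a_s^\top R_sa_s$. Both lie between zero and $\|a_s\|^2/(1+\tau\|a_s\|^2)$. Hence

$$|\Delta-\tilde\Delta|\le P\log(1+n\rho),$$

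which proves the first bound.

The variance $c_X(y,y)$ is the supremum of $f(y)^2$ over $\|f\|_A\le1$, and $\tilde c_X(y,y)$ is the same supremum within $\bigoplus_s\tilde H_s$. Their difference is thus a sum of at most $P$ terms $f(y)^2$ with $\|f\|_A=1$. It is at most $P\rho$, and by (4.1) its mean is $\lesssim1/n$. Its second moment is therefore $\lesssim1/n$. The same argument within $H_s$ applies to $V(y^s;d)-\tilde V(y^s;d)$.

It remains to change $d$ to $\tilde d$ in $\tilde V$. At the noise variances $\tilde d$, the matrix $\tilde R_s-R_s$ is positive semidefinite, with rank and norm at most one. By (2.4), $\|\tilde d-\Theta(\tilde d)\|_1\lesssim1$. Then (3.1) gives $\|d-\tilde d\|_2\lesssim1$, and (4.6) finishes the proof. ∎

### 4.6. Uniform Bounds and Derivatives

Training evaluates the objective at hyperparameters that depend on the data, so it requires a uniform bound. Let $\vartheta=(\log(\sigma_f^2/\sigma_\varepsilon^2),\log\ell)$, where $\ell$ is the common length-scale. The error $\Delta$ depends on the hyperparameters only through $\vartheta$.

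**Theorem 4.10 (Uniform Error).** *Let Assumption 2.1 hold, and let the windows carry Gaussian or Matérn kernels of fixed dimensions and orders. For $\rho\ge1$ and fixed $a>0$, put*

$$Q=[-a\log n,\log\rho]\times[-a\log n,a\log n].$$

*Then*

$$\mathbb E\sup_{\vartheta\in Q}\big(|\Delta|+\|\nabla\Delta\|+\|\nabla^2\Delta\|\big)^2\le CL^c,$$

*where $C$ now also depends on $a$, the dimensions and the orders.*

*Proof.* Fix $\vartheta_0\in Q$, with length-scale $\ell_0$ and fixed point $d_0$. Let $\vartheta$ be complex and within distance $r\le1/10$ of $\vartheta_0$. Put $t=\ell_0^2|\omega|^2$. The explicit spectral densities satisfy

$$|S_\vartheta-S_{\vartheta_0}|\le CrS_{\vartheta_0}\quad\text{(Matérn)},\qquad |S_\vartheta-S_{\vartheta_0}|\le Cr(1+t)e^{2rt}S_{\vartheta_0}\quad\text{(Gaussian)}.$$

In the Gaussian case, the range $t>CL$ contributes mass at most $Cr/n$, and hence a matrix of norm at most $Cr$. For $r=1/(C'L)$ with $C'$ large, the Fourier representation of the kernels therefore gives

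$$\big\|(K_s(\vartheta_0)+I)^{-1/2}\big(K_s(\vartheta)-K_s(\vartheta_0)\big)(K_s(\vartheta_0)+I)^{-1/2}\big\|\le\frac1{8P}.$$

Let $M_s=K_s(\vartheta_0)+\operatorname{diag}d_{0,s}$. For complex $d$ with $\|d-d_0\|_\infty\le1/8$, we obtain

$$K_s(\vartheta)+\operatorname{diag}d_s=M_s^{1/2}(I+E)M_s^{1/2},\qquad\|E\|\le\tfrac14.$$

An analogous factorization holds for $\hat K(\vartheta)$. Each $(R_s)_{ii}$ changes by at most one third of its value. Thus $\Theta(d,\vartheta)$ is holomorphic and $\lesssim1$ in the maximum norm. By Cauchy's estimates, so are its first two derivatives on a smaller polydisc.

The map $d\mapsto d+N(\Theta(d,\vartheta)-d)$, with $N$ taken at $\vartheta_0$, has derivative $N(\partial_d\Theta-J)$. It is therefore a contraction of a small ball around $d_0$, for all $\vartheta$ in a polydisc of radius $r_1$ with $1/r_1\lesssim1$. Its fixed point is holomorphic in $\vartheta$, and for real $\vartheta$ it is the solution of (1.2). By the factorizations above, $F$ and $\Delta$ extend holomorphically to this polydisc and vary there by at most $Cn$. This holds for every design.

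On the real square of half-width $r_1/2$, the Taylor polynomial of degree $k=\lceil C\log n\rceil$ approximates $\Delta$ and its first two derivatives with error $\lesssim1$. A polynomial of this degree is bounded on the square by $C\log^2(k+1)$ times its maximum on the $(k+1)\times(k+1)$ Chebyshev grid. Markov's inequality bounds its derivatives at a further cost $\lesssim1$.

The set $Q$ is covered by $\lesssim1$ such squares. The supremum in the theorem is therefore $\lesssim1+\sum_i\Delta(\vartheta_i)^2$, for a deterministic set of $\lesssim1$ nodes $\vartheta_i$. Theorem 4.9, with $e\rho$ in place of $\rho$, applies at each node. ∎

**Remark 4.11.** Replace the log-determinant in (1.1) by $F$, and restrict $\vartheta$ to $Q$. For every $Y$, a minimizer of the new objective is within $\sup_Q|\Delta|$ of the optimal value of $Z$. The proof also shows that difference quotients with step $r_1^2/n$ give $\nabla F$ with error $O(1)$. For the kernels of Theorem 3.2, the gradient is thus available in nearly linear time as well.

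## 5. Examples

**An error of order $\log n$ occurs.** Take $\kappa_s\equiv1$. Then $d=1+(P-1)v$ and $v=d/(d+n-1)=O(1/n)$. Substitution gives $F=P\log n+O(1)$, whereas $\log\det\hat K=\log(1+Pn)$. Hence $\Delta=-(P-1)\log n+O(1)$.

**The variance rate is sharp.** Take two independent windows, uniform on $\{1,\dots,n\}$, with $\kappa_s(z,z')=\mathbf 1_{z=z'}$. With probability of order $1/n$, the test point equals a training point that shares no coordinate with any other training point. The exact variance is then $2/3$, and the decoupled variance is $4/3$. The mean square error is therefore $\Omega(1/n)$.

**Probe vectors converge slowly.** In the same model, $\hat K$ has on average $\Omega(n)$ isolated blocks $\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. Given the design, the unpreconditioned Hutchinson estimator has variance $\frac2{n_z}\sum_{i\ne j}(\log\hat K)_{ij}^2$. Its mean square error is thus $\Omega(n/n_z)$.

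**A condition on the design is necessary.** Keep the indicator kernels, and let $x^1=x^2$ be uniform on $\{1,\dots,Mn\}$. Then $\Delta$ is a sum over occupied values. A value occupied once contributes zero. A value occupied twice contributes $\log5-4\log\frac{1+\sqrt5}2<0$. A value occupied $k$ times contributes $O(k)$. The doubly occupied values contribute $-\Theta(n/M)$ in mean, and the others $O(n/M^2)$. For a large constant $M$, this gives $|\mathbb E\Delta|=\Omega(n)$.

## 6. Conclusion

On random designs with density bounded above and below, and at bounded signal-to-noise ratio, the log-determinant and predictive variances of an additive GP reduce to single-window computations. The windows exchange only one variance per observation. The error bounds do not depend on the rank or length-scale of the kernels, and for Gaussian and Matérn kernels they also cover hyperparameter training.

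Several limitations remain. The constants in our proof grow exponentially with $P$, the exponent $c$ has not been optimized, and we report no numerical experiments. The quadratic term in (1.1) still requires a linear solve. For Matérn windows of dimension two or three, the error bounds apply, but we have not proved a nearly linear cost for the single-window computations.

## Appendix A. Proof of Lemma 4.2

We use the following Bernstein inequality [8]. Let $Z_j$ be independent centered symmetric matrices with $\|Z_j\|\le\beta$, $\|\sum_j\mathbb EZ_j^2\|\le\sigma^2$ and $\operatorname{tr}\sum_j\mathbb EZ_j^2\le k\sigma^2$. Then, for $t>0$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jZ_j\Big)>\sqrt{2\sigma^2t}+\frac{\beta t}3\Big)\le\frac{kt}{e^t-t-1}.$$

The bound is dimension-free and extends to $H$ by finite-rank projection.

Let $\Sigma=\mathbb E\phi(x_1)\phi(x_1)^*$ and $S=n\Sigma+\lambda I$, with $\lambda=CL\ge D$. Take

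$$Z_j=\pm S^{-1/2}\big(\phi(x_j)\phi(x_j)^*-\Sigma\big)S^{-1/2}.$$

The hypotheses hold with $\beta=\sigma^2=D/\lambda$ and $k=n$. For $t=30\log(n+2)$ and large $C$, we get $\|\sum_jZ_j\|\le\frac12$ with the stated probability. This is (4.1).

The lower bound in (4.1) and coercivity give $n\int f(z)^2\,dz\lesssim\|f\|_A^2$. The upper bound, applied to each component of $f$, and $p\le\Lambda$ then give the rest of (4.2). ∎

## Appendix B. Proof of Lemma 4.3

(1) For the exact rule, (2.1) shows that the difference lies between zero and $\sum_tc_{X^l}(x_l^t,y)^2$. We also have

$$c_{X^l}(x_l^t,z)=c_X(x_l^t,z)+c_{X^l}(x_l^t,x_l)\,c_X(x_l,z).$$

We may therefore take $e_l(z)$ to be $\sum_tc_X(x_l^t,z)^2$ times a factor $\lesssim1$, and apply (4.3).

For the fixed-point rule, let $d=d(X)$, and let $d'$ be the restriction of $d(X+y)$ to $X$. An extra observation lowers variances, so $d'\le\Theta(d')$. By (3.1), $d'\le d$. Repeat the derivation of (3.2), keeping the term $\beta$ of (2.6). By (2.4), this gives

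$$\eta(d')\le J\eta(d')+\sum_t\beta(y^t),\qquad \beta(z)_{s,i}=\gamma_i^{-2}w_i(z)^2.$$

Hence $d-d'\le\sum_tN\beta(y^t)$. Put $e_l(z)=\sum_s(N\beta(z))_{s,l}$. The two required bounds follow from (2.2), (4.4) and the $\ell_1$ and $\ell_\infty$ bounds on $N$.

(2) For $u$, use (2.1) and (4.3). For $V$, nonnegativity follows from part (1). For $z\in\Omega_s$, (2.6) with $a=1$ gives

$$V_X(z)-V_{X+y}(z)\le b_X(z,y^s)^2+D\sum_lw_l(z)^2\sum_te_l(y^t).$$

Both integrals of the right side are $\lesssim1/n$.

(3) For the exact rule, $u_{X^j}(z)-u_X(z)\le Dc_X(z,x_j)^2$ by (2.1), and (4.3) applies.

For the fixed-point rule, extend $\delta^j$ by $\delta^j_{s,j}=D+\rho$. The deletion form of (2.5) gives $\delta^j\le J\delta^j+(D+\rho)\mathbf 1_j$, where $\mathbf 1_j$ indicates the entries belonging to point $j$. Thus $\sum_j\delta^j\le(D+\rho)N\mathbf 1$, whose entries are $\lesssim1$. A second use of (2.5) gives

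$$\sum_j\big(V_{X^j}(z)-V_X(z)\big)\le\sum_lw_l(z)^2\sum_j\delta^j_{s,l}\lesssim1.\qquad∎$$

## Appendix C. Proof of Lemma 4.4

The pointwise inequalities follow from monotonicity, (2.5) and (2.2). For the mean, we first prove an auxiliary estimate.

Let $X$ be good, and let $\zeta(y^{-s})$ be nonnegative vectors with $\|\zeta\|_1\lesssim1$. Let $d=d_s(X)$, and let $d'$ be the restriction of $d_s(X+y)$ to $X$. We claim that

$$\int\sum_l\zeta_l(y^{-s})\,w_l(y^s;d')^2\,dy\lesssim\frac1n.\tag{C.1}$$

By Lemma 4.3(1), $\operatorname{diag}(d-d')=E_1+E_2$ for diagonal matrices with

$$0\preceq E_1\preceq\operatorname{diag}e(y^s),\qquad 0\preceq E_2\preceq M:=\operatorname{diag}\Big(\zeta+\sum_{t\ne s}e(y^t)\Big).$$

The matrix $M$ does not depend on $y^s$, and $\operatorname{tr}M\lesssim1$. Let $w$, $w''$ and $w'$ be the weights at $y^s$ for the noise matrices $\operatorname{diag}d$, $\operatorname{diag}d-E_1$ and $\operatorname{diag}d'$. With $R$ and $R'$ the inverses for $d$ and $d'$,

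$$w'=w''+R'E_2w'',\qquad w''=w+RE_1w''.$$

Since $\|R'\|\le1$ and $E_2\preceq M$, the first identity gives $\|M^{1/2}w'\|\lesssim\|M^{1/2}w''\|$. The second then gives

$$\|M^{1/2}w'\|^2\lesssim\|M^{1/2}w\|^2+\|M^{1/2}RE_1^{1/2}\|_F^2\le\sum_lM_{ll}\Big(w_l(y^s)^2+\sum_kR_{lk}^2\,e_k(y^s)\Big).$$

Integrate over $y^s$, using $\sum_kR_{lk}^2\le1$. This proves (C.1).

Now define

$$\zeta^l_{s,j}=\sum_{t\ne s}\big(U_{X^{lj}}(x_l^t)-U_{X^l}(x_l^t)\big),\qquad a_{s,j}=\sum_{l\ne j}w_{s,jl}^2\,\zeta^l_{s,j},$$

where $X^{lj}$ omits both points. By (2.4), $w_{s,jl}^2\lesssim w_{s,lj}^2$. By Lemma 4.3(3), $\sum_j\zeta^l_{s,j}\lesssim1$. Apply (C.1) to the design $X^l$ and the point $y=x_l$, and sum over $l$. This gives $\mathbb E\|a\|_1\lesssim1$.

For the exact rule, $\delta^j_{s,l}=\zeta^l_{s,j}$, so $g=a$. For the fixed-point rule, write $\bar g_{s,l}=\sum_{t\ne s}g_{t,l}$, and define $\bar a$ likewise. The pointwise inequalities, applied at $x_l$ in the designs $X^j$ and $X$, give $\delta^j_{s,l}\le\zeta^l_{s,j}+\bar g_{s,l}$. Hence $\bar g\le J\bar g+\bar a$, and $\|g\|_1\le\|N\bar a\|_1\lesssim\|a\|_1$. In both cases $\mathbb E\|g\|_1\lesssim1$, and exchangeability completes the proof. ∎

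## Appendix D. Proof of Lemma 4.5

Write $d_j=d_{s,j}(X)$, $w_j=w_j(z)$ and $\psi=B^{-1}\phi(z)$. By (2.2),

$$A_X\psi=\phi(z)+\sum_jw_j\big(\phi(x_j^{-s})+(d_j-1)\phi(x_j)\big).$$

Put

$$\xi_j=A_XA_{X^j}^{-1}\phi(x_j^{-s})=\phi(x_j^{-s})+c_{X^j}(x_j,x_j^{-s})\,\phi(x_j),$$

and let $\epsilon_j=c_{X^j}(x_j,x_j^{-s})-(d_j-1)$. The exact rule cancels all terms within a window, so $|\epsilon_j|\le\chi_{X^j}(x_j)$. With $\hat w_j=\gamma_{X^j}(x_j)\,b_{X^j}(z,x_j^s)$, the asserted identity holds for

$$h_z=A_X^{-1}\sum_j\big((\hat w_j-w_j)\xi_j+w_j\epsilon_j\phi(x_j)\big).$$

Pair $A_Xh_z$ with $h_z$ and use (4.2). This gives

$$\|h_z\|_A^2\lesssim\sum_j\big((\hat w_j-w_j)^2+w_j^2\epsilon_j^2\big).$$

By (4.4), $\mathbb E\int w_j^2\epsilon_j^2\,dz\lesssim n^{-2}$.

For the other term, (2.4) gives

$$w_j=\frac{b^{\setminus j}(z,x_j^s)}{d_j+v_{s,j}},\qquad \hat w_j=\frac{b_{X^j}(z,x_j^s)}{d_j+V_{X^j}(x_j^s)}.$$

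The denominators are at least one and differ by at most $g_{s,j}$. By (2.3) and Cauchy–Schwarz, the squared difference of the numerators is at most

$$g_{s,j}\sum_{l\ne j}\delta^j_{s,l}\,w_l\big(z;d_s(X^j)\big)^2.$$

Lemma 4.3(1) gives $\sum_l\delta^j_{s,l}\lesssim1$. Thus $\int(\hat w_j-w_j)^2\,dz\lesssim g_{s,j}/n$, whose mean is $\lesssim n^{-2}$ by Lemma 4.4. Summing over $j$ proves the lemma. ∎

## Appendix E. Proof of Lemma 4.7

Apply Lemma 4.5 with $z=y^s$ and $z'=y^t$. The term $b_X(z,z')$ vanishes. By (4.2), the remainder contributes $\lesssim n^{-1/2}\,\mathbb E\int\|h_z\|_A\,dz\lesssim1/n$.

The $n$ remaining terms have equal expectations. It therefore suffices to show, for a good design $X$ and each $r\ne s$, that

$$\Big|\iint q(y)\,q'(y')\,\Gamma_{X+y'}(y)\,b_X(y^s,y'^s)\,c_X(y^t,y'^r)\,dy\,dy'\Big|\lesssim n^{-2},\tag{E.1}$$

where $q'=p\gamma_X$ is bounded. Write $a=1/\Gamma_X(y)$, $u_k=u_X(y^k)$ and $\epsilon_k=u_k-u_{X+y'}(y^k)$. Then $0\le\epsilon_k\le\min(u_k,c_X(y^k,y')^2)$, and

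$$\Gamma_{X+y'}(y)=\frac1a+\Big(\frac1{a-\epsilon_s}-\frac1a\Big)+\Big(\frac1{a-\epsilon_t}-\frac1a\Big)+O\Big(\epsilon_s\epsilon_t+\sum_{k\ne s,t}\epsilon_k\Big).$$

We bound the four contributions to (E.1) by means of (4.3).

The factor $1/a$ depends only on $y$. Its contribution is the bilinear form of $b_X\otimes c_X$, evaluated at a bounded function of $(y^s,y^t)$ and a bounded function of $(y'^s,y'^r)$. It is therefore $\lesssim\|b_X\|\|c_X\|\lesssim n^{-2}$.

For the last term, fix $y'$. Then $\int\epsilon_s\,dy^s\int\epsilon_t\,dy^t\lesssim n^{-2}$. For $k\ne s,t$,

$$\int\epsilon_k\,dy^k\int|b_X|\,dy^s\int|c_X|\,dy^t\lesssim n^{-1}n^{-1/2}n^{-1/2}.$$

For the second term, write

$$\frac1{a-\epsilon_s}-\frac1a=\int_0^\infty e^{-\tau(a-u_s)}\big(e^{-\tau(u_s-\epsilon_s)}-e^{-\tau u_s}\big)\,d\tau.$$

The first factor is at most $e^{-\tau}$ and does not depend on $y'$. The second lies in $[0,\tau\epsilon_s]$ and does not depend on $y^t$. Integrating first over $(y^t,y'^r)$, we may thus use the operator norm of $c_X$. The result is

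$$\lesssim n^{-1}|b_X(y^s,y'^s)|\,\|\epsilon_s\|_{L^2(dy'^r)}\lesssim n^{-1}|b_X(y^s,y'^s)|\Big(n^{-1/2}+\sum_{k\ne r}c_X(y^s,y'^k)^2\Big).$$

Its integral over $y^s$ is $\lesssim n^{-2}$.

The third term is treated in the same way with the two kernels exchanged. We integrate first over $(y^s,y'^s)$, using the operator norm of $b_X$, and then over $y^t$. This proves (E.1). ∎
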